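# Minimizing a Separable Convex Function over an Integral Bisubmodular Polyhedron with O(n² log n) Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be an integer-valued bisubmodular function on $n$ elements, given by an evaluation oracle. We give a deterministic algorithm that finds an exact integer minimizer of any separable convex function over the polyhedron of $f$ with $O(n^2\log n)$ evaluations of $f$. These evaluations amount to $O(n\log n)$ runs of the greedy algorithm for linear objectives. The bound depends neither on the values of $f$ nor on the objective. For a polyhedron of width at most $\Phi\ge2$, the algorithm also uses $O(n^2\log^2 n+n\log\Phi)$ evaluations of the univariate summands of the objective and $O(n^3\log^2 n+n\log n\log\Phi)$ arithmetic operations. For strictly convex separable quadratic objectives, the dependence on $\Phi$ can be removed if rounding is allowed.

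## 1. Introduction

One run of the greedy algorithm optimizes a linear function over a polymatroid (Edmonds [7]). The same holds for a bisubmodular polyhedron (Dunstan and Welsh [6], Chandrasekaran and Kabadi [5]). Separable convex functions on polymatroids and base polyhedra were treated by Federgruen and Groenevelt [9] with an incremental method, and by Fujishige [10] and Groenevelt [14] with decomposition methods.

Ando, Fujishige and Naitoh [1] proved that an incremental greedy algorithm minimizes a separable convex function over an integral bisubmodular polyhedron in finitely many steps. They later extended this to finite jump systems, with a pseudopolynomial bound [2], and Minamikawa [20] gave a version that follows a shortest route to an optimum. Fujishige [11] studied the problem through a min-max theorem. Shioura and Tanaka [23] solved it on jump systems with a number of membership tests polynomial in the dimension $n$ and the logarithm of the width. When the polyhedron is given by its bisubmodular function $f$, each membership test is itself a bisubmodular function minimization [13, 19].

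We therefore count evaluations of $f$. General cutting-plane methods [18, 24] give bounds that grow with the size of the numbers. Ene and Nguyen [8] recently showed that one submodular function can be minimized with $O(n^2\log n)$ evaluations. For base polyhedra, a special case of bisubmodular polyhedra, the decomposition method makes $O(n)$ such minimizations and so uses $O(n^3\log n)$ evaluations. We know of no better bound in terms of $n$ alone in the literature, even for this special case.

We show that $O(n^2\log n)$ evaluations suffice for the problem of [1] in full generality. Thus the finite termination theorem of [1] is replaced by the bound that [8] obtains for a single submodular minimization. The algorithm produces the integer optimum directly and needs neither a starting point nor a membership test. It sees $f$ only through $O(n\log n)$ linear greedy runs, which is optimal up to a factor $O(\log n)$ among algorithms with this kind of access.

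Each iteration keeps only a chain of the defining inequalities and approximately solves the resulting relaxation. The main point is Lemma 4.3: the solution of *any* such relaxation meets or violates *every* inequality in one fixed optimal chain. This gives a cut on the vectors of the optimal chain. Their entries are $0,\pm1$, so the sizes of $f$ and of the objective play no role in the search.

Several ingredients come from earlier work. Reading an equation from a thin integral direction is due to Grötschel, Lovász and Schrijver [15] and was developed by Jiang [17]. Contracting elements without restarting the cutting-plane method is the approach of [8]. Our query point is a perturbation of the second-order perceptron's [3], and we measure progress by a determinant, as Vaidya [24] does. Obozov and Gasnikov [22] give a different deterministic cutting-plane method with quadratic work per iteration. Our relaxations are solved by a form of Hochbaum's scaled greedy algorithm [16, 21]. Apart from Theorem 2.1 and standard convexity and linear algebra, the proofs of our theorems are self-contained.

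## 2. Definitions

Let $E=\{1,\dots,n\}$ with $n\ge2$, and let $\chi_e$ be the unit vector of $e\in E$. A *signed set* is a vector in $\{0,\pm1\}^E$. For signed sets put $S\sqcup T=\operatorname{sign}(S+T)$, taken componentwise, and $S\sqcap T=S+T-(S\sqcup T)$. Throughout, $f:\{0,\pm1\}^E\to\mathbb Z$ satisfies $f(0)=0$ and is *bisubmodular*:
$$f(S)+f(T)\ge f(S\sqcup T)+f(S\sqcap T).$$
Define
$$P(f)=\{x\in\mathbb R^E\mid \langle x,S\rangle\le f(S)\text{ for all signed sets }S\}.$$
The *integral bisubmodular polyhedron* of $f$ is $P_*(f)=P(f)\cap\mathbb Z^E$.

A *chain* $\mathcal C$ is a possibly empty sequence $C_1,\dots,C_m$ of distinct nonzero signed sets in which $C_{j+1}$ agrees with $C_j$ on the support of $C_j$. We put $C_0=0$. The linear greedy algorithm gives the following.

**Theorem 2.1** ([5, 6]; see also [12]). *For every chain there is $g\in P(f)$ with $\langle g,C_j\rangle=f(C_j)$ for all $j$.*

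Consequently any maximizer of $\langle\cdot,C_1+\dots+C_m\rangle$ over $P(f)$ reveals all the values $f(C_j)$.

For $p\in\mathbb R^E$ and $\theta\ge0$, the *level set* $p^\theta$ is the signed set with $p^\theta(e)=\operatorname{sign}p(e)$ if $|p(e)|>\theta$, and $p^\theta(e)=0$ otherwise. We use three elementary facts.

- The nonzero level sets of $p$ form a chain, and $p$ is a positive combination of them.
- If $p$ is a nonnegative combination of a chain, every nonzero level set of $p$ is a member of that chain with a positive coefficient.
- The value $p^\theta(e)$ is nondecreasing in $p(e)$. If $p(e)\ne q(e)$, then $p^\theta(e)\ne q^\theta(e)$ for some $\theta$.

A *box* is a product $B=\prod_eB_e$ of closed intervals whose finite ends are integers. For a bounded box, $\Delta(B)$ is the maximum of $1$ and its side lengths. The box $B_0=\prod_e[-f(-\chi_e),f(\chi_e)]$ contains $P(f)$. Put $\Phi=\max\{2,\Delta(B_0)\}$.

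For a positive definite matrix $A$, write $\|x\|_A=(x^{\top}Ax)^{1/2}$. Arithmetic operations and comparisons have unit cost. For $R\subseteq E$, let
$$\mathcal D(R)=\{\chi_e\mid e\in R\}\cup\{\chi_e\pm\chi_{e'}\mid e,e'\in R,\ e<e'\}.$$
This set has at most $n^2$ members. The next proposition will let us move a point away from the hyperplanes orthogonal to them.

**Proposition 2.2.** *Let $r_0,\dots,r_n\in\mathbb R^E$. Suppose that for each $d\in\mathcal D(R)$ we are given an index $i(d)$ with $|\langle d,r_{i(d)}\rangle|\ge\lambda$. In $O(n^2\log n)$ operations we can find $z'=r_0+\sum_{i\ge1}s_ir_i$, with all $s_i\in[0,1]$, such that*
$$|\langle d,z'\rangle|\ge\lambda(2n)^{-10}n^{-6}\qquad(d\in\mathcal D(R)).$$

*Proof.* Place the vectors, padded with zeros, at the $2^\ell\le2n$ leaves of a complete binary tree, with $r_0$ leftmost. Working upward, give each inner node the vector $r'+sr''$, where $r',r''$ belong to its left and right children and $s\in[0,1]$ is chosen below. The root receives $z'$. Each $d$ *belongs* to the nodes above leaf $i(d)$. It has a counter $\kappa(d)$, initially $0$, and the weight $(3/2)^{\kappa(d)}$.

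For $d$ belonging to the current node, put $\alpha=\langle d,r'\rangle$, $\beta=\langle d,r''\rangle$ and $s_d=-\alpha/\beta$, with $s_d=2$ if $\beta=0$. Treating $|\beta|\le|\alpha|/2$ and $|\beta|>|\alpha|/2$ separately gives
$$|\alpha+s\beta|\ge\tfrac12\max\{|\alpha|,|\beta|\}\min\{1,|s-s_d|\}\qquad(0\le s\le1).\tag{2.1}$$

Start with $I=[0,1]$ and the set $U$ of all $d$ belonging to the node. While $U\neq\emptyset$, do the following. Split $U$ according to whether $s_d$ is at most, or greater than, the midpoint of $I$. Keep the lighter class as $U$, add one to its counters, and replace $I$ by its outer third on the side of that class. At the end, let $s$ be the left end of $I$.

Each round multiplies the weight of $U$ by at most $3/4$. Hence the loop ends, and the total weight belonging to the node grows by a factor of at most $\sum_{j\ge0}(3/4)^j=4$. If $\kappa(d)$ is raised $j$ times at the node, then $|s-s_d|\ge3^{-j}/6$.

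At the root we have $(3/2)^{\kappa(d)}\le4^\ell n^2$. Thus $\kappa(d)=O(\log n)$ and $3^{\kappa(d)}\le64^\ell n^6$. By (2.1),
$$|\langle d,z'\rangle|\ge\lambda\,12^{-\ell}3^{-\kappa(d)}\ge\lambda\,768^{-\ell}n^{-6}\ge\lambda(2n)^{-10}n^{-6}.$$
Each $d$ takes part in $\ell+\kappa(d)$ rounds, and forming the vectors costs $O(n)$ per node. □

## 3. An Iterated Greedy Algorithm

Given convex functions $w_e:\mathbb R\to\mathbb R$, we consider
$$\text{IP:}\qquad\text{minimize }\ w(x)=\sum_{e\in E}w_e(x(e))\quad\text{subject to }x\in P_*(f).$$
Only integer arguments matter, so we take each $w_e$ to be linear between consecutive integers. Its *marginals* are $\partial_e(i)=w_e(i+1)-w_e(i)$ for $i\in\mathbb Z$. We may assume:

**(G)** No marginal is zero, and marginals of different elements have different absolute values.

Indeed, adding $\varepsilon e\xi$ to $w_e(\xi)$ gives (G) for all but countably many $\varepsilon>0$. For small $\varepsilon$, every optimum of the perturbed problem is optimal for the original one. The algorithm only compares marginals, up to sign and from a finite range, with one another and with zero. Hence $\varepsilon$ can be kept symbolic.

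For a chain $\mathcal C$ and a box $B$, define the relaxation
$$\mathrm{RP}(\mathcal C,B):\qquad\text{minimize }w(x)\quad\text{subject to }x\in B,\quad\langle x,C_j\rangle\le f(C_j)\ \ (1\le j\le m).$$
The following procedure approximates its solution when it is feasible and $B$ is bounded. Inside the procedure and its analysis, we reflect the coordinates in which $C_m$ is $-1$. This preserves (G) and turns the $C_j$ into nested subsets of $E$. We still write $f(C_j)$ for their right-hand sides, and we write $x(C)=\sum_{e\in C}x(e)$.

**Procedure Scale.** Write $B=[l,u]$ and put $v:=l$. Let $h_0$ be the least power of two with $h_0\ge\Delta(B)$. Perform the following *phase* for $h=h_0,h_0/2,\dots,1$.

Put $x:=v$ and make all elements active. While an active element exists, choose an active $e$ with the least $\partial_e(x(e))$, and let $c$ be the largest integer for which $x+c\chi_e$ is feasible.

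- If $\partial_e(x(e))>0$ or $c=0$, deactivate $e$.
- Otherwise put $v(e):=x(e)+1$ and then $x(e):=x(e)+\min\{h,c\}$.

(End)

The main algorithm keeps a box $B$, a set $R\subseteq E$, and signed sets $D_e$ $(e\in R)$ with disjoint supports and $D_e(e)=1$. At the start of iteration $k$ it also has vectors $b_1,\dots,b_{k-1}$ and numbers $t_1,\dots,t_{k-1}$. We write
$$A=I+\sum_{i<k}b_ib_i^{\top},\qquad\delta_k=(2n)^{-18}k^{-2}.$$

**The iterated greedy algorithm**

**Input:** evaluation oracles for $f$ and the $w_e$.

**Output:** an optimal solution of IP.

**Step 0.** Put $B:=B_0$, $R:=E$, $D_e:=\chi_e$ $(e\in E)$ and $k:=1$.

**Step 1.** While some $d\in\mathcal D(R)$ has $\|d\|_{A^{-1}}^2<1/(4nk^2)$, do the following. If $d=\chi_e$, delete $e$ from $R$. If $d=\chi_e-\tau\chi_{e'}$ with $\tau=\pm1$, put $D_e:=D_e+\tau D_{e'}$ and delete $e'$ from $R$.

**Step 2.** Put $z:=A^{-1}\sum_{i<k}b_i$. Find $z'$ with
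$$\|z'-z\|_A\le\tfrac18,\qquad|\langle d,z'\rangle|\ge\delta_k\quad(d\in\mathcal D(R)).\tag{3.1}$$
List $R$ as $e_1,\dots,e_m$ in decreasing order of $|z'(e)|$. Put $\tau_j=\operatorname{sign}z'(e_j)$ and $C_j=\sum_{i\le j}\tau_iD_{e_i}$. Evaluate $f$ on this chain $\mathcal C$.

**Step 3.** For a vector $v$, define
$$\sigma_j=f(C_j)-\langle v,C_j\rangle\quad(0\le j\le m),\qquad a(v)=\sum_{j=1}^m\tau_j(\sigma_{j-1}-\sigma_j)\chi_{e_j}.$$
Run Scale on $\mathrm{RP}(\mathcal C,B)$, stopping after the first phase for which
$$n(h-1)\le(\delta_k/k)\,\|a(v)\|_1.\tag{3.2}$$
Put $a:=a(v)$. If $a=0$, return $v$. Otherwise put $B:=B\cap\{x\mid\|x-v\|_\infty\le3n\|a\|_1\}$.

**Step 4.** Multiply $a/\|a\|_1$ by a power of two to obtain $b_k$ with $\frac18<\|b_k\|_{A^{-1}}\le\frac14$. Put $t_k:=1$ and
$$t_i:=t_i-\langle b_i,A^{-1}b_k\rangle\qquad(i<k).$$
Then, for each $i$ with $t_i<\frac12$, double $t_i$ and halve $b_i$. Put $k:=k+1$ and go to Step 1.

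(End)

Condition (3.2) holds at the latest when $h=1$. The existence of $z'$ is shown in Lemma 4.6.

## 4. Validity of the Algorithm

This section is devoted to our main theorem.

**Theorem 4.1.** *For every integer-valued bisubmodular $f$ and every separable convex $w$, the iterated greedy algorithm returns an optimal solution of IP after $O(n\log n)$ iterations. It evaluates $f$ on $O(n\log n)$ chains, and hence $O(n^2\log n)$ times.*

We begin with optimality conditions. Call $e$ *critical for* $p$ if $-p(e)$ is a marginal of $w_e$. For such an $e$, let $T_e$ be the signed set that equals $\operatorname{sign}p$ on $\{e'\mid|p(e')|=|p(e)|\}$ and is zero elsewhere. By (G) we have $p(e)\ne0$, so $T_e$ is the difference of two level sets of $p$. Again by (G), its support contains no other critical element.

**Lemma 4.2.** *Let $x$ solve $\mathrm{RP}(\mathcal C,B)$, or let $x$ minimize $w$ over $P(f)$ and put $B=\mathbb R^E$. Then $x$ is integral, and there is a vector $p$ such that*

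*(a) $x(e)$ minimizes $w_e(\xi)+p(e)\xi$ over $B_e$ for each $e$;*

*(b) $\langle x,S\rangle=f(S)$ for each level set $S$ of $p$.*

*In the first case the nonzero level sets of $p$ belong to $\mathcal C$.*

*Proof.* In the first case take $p=\sum_j\lambda_jC_j$, where the $\lambda_j\ge0$ are Lagrange multipliers of the chain constraints. In the second case there is a subgradient $-p$ of $w$ at $x$ such that $x$ maximizes $\langle p,\cdot\rangle$ over $P(f)$. By Theorem 2.1, some point of $P(f)$ is tight on all level sets of $p$. Since $p$ is a positive combination of them, $x$ is tight on them as well.

If $e$ is not critical, the function in (a) has no flat piece. Its minimizer over $B_e$ is then unique and integral. If $e$ is critical, then $\langle x,T_e\rangle$ is an integer by (b). All other coordinates in this sum are integers, so $x(e)$ is one too. □

Fix a minimizer $x^*$ of $w$ over $P(f)$ and a vector $p$ as in Lemma 4.2. Then $x^*$ is optimal for IP. Let $\mathcal S$ be the family of level sets of $p$, including $0$.

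**Lemma 4.3.** *Let $x^*\in B$, let $\mathcal C$ be any chain, and let $y$ solve $\mathrm{RP}(\mathcal C,B)$. Then*
$$\langle y-x^*,S\rangle\ge0\quad(S\in\mathcal S),\qquad\|y-x^*\|_\infty\le n\max_{S\in\mathcal S}\langle y-x^*,S\rangle.$$

*Proof.* Let $q$ be the vector of Lemma 4.2 for $y$. Adding the two minimality inequalities from (a) gives $(p(e)-q(e))(y(e)-x^*(e))\ge0$. Hence, for each $\theta\ge0$, every term on the left of
$$\sum_{e}\bigl(p^\theta(e)-q^\theta(e)\bigr)\bigl(y(e)-x^*(e)\bigr)\le\langle y-x^*,p^\theta\rangle\tag{4.1}$$
is nonnegative. Inequality (4.1) holds because $\langle y,q^\theta\rangle=f(q^\theta)\ge\langle x^*,q^\theta\rangle$. This proves the first assertion.

Let $\gamma$ be the maximum in the second assertion. If $p(e)\ne q(e)$, then (4.1) for a suitable $\theta$ gives $|y(e)-x^*(e)|\le\gamma$. If $p(e)=q(e)$ and $e$ is not critical for $p$, then $y(e)=x^*(e)$ by uniqueness in (a). So the bound $\gamma$ holds at every noncritical element.

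For a critical $e$, the number $\langle y-x^*,T_e\rangle$ is the difference of two numbers in $[0,\gamma]$. The other elements in the support of $T_e$ are noncritical. Therefore $|y(e)-x^*(e)|\le\gamma+(n-1)\gamma$. □

**Lemma 4.4.** *Let $B$ be bounded and let $y$ solve $\mathrm{RP}(\mathcal C,B)$. After phase $h$ of Scale, the vector $v$ is feasible, $v\le y$ in the reflected coordinates, and $\|y-v\|_1\le n(h-1)$. A phase takes $O(n)$ evaluations of the $w_e$ and $O(n\log n)$ operations.*

*Proof.* Every vector between $l$ and $y$ is feasible. By induction, the phase starts with $l\le v\le y$ and $\|y-v\|_1\le2nh$. During the phase $x$ increases and stays feasible, so the reason for deactivating an element persists. At any moment, let $C'$ be the largest of $C_0,\dots,C_m$ that is tight at $x$.

Suppose that $x(e)$ is about to be increased although $y(e)\le x(e)$. Then $y(e)<u(e)$ and $\partial_e(y(e))<0$. By optimality, some member of the chain containing $e$ is tight at $y$. Let $C$ be the smallest one. Since $x+\chi_e$ is feasible, we have $e\notin C'$, $C'\subset C$ and $x(C)<f(C)$. Hence
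$$y(C\setminus C')\ge f(C)-f(C')>x(C\setminus C').$$
Choose $e'\in C\setminus C'$ with $y(e')>x(e')$. Then $e'\ne e$. The vector $y+\chi_e-\chi_{e'}$ is feasible, by integrality and the choice of $C$. Thus
$$\partial_{e'}(x(e'))\le\partial_{e'}(y(e')-1)\le\partial_e(y(e))\le\partial_e(x(e))<0.$$
Also $x+\chi_{e'}$ is feasible, so $e'$ is active. By (G) its marginal is strictly smaller than that of $e$, which contradicts the choice of $e$. Hence $v\le y$ is preserved.

At the end of the phase, each $e\notin C'$ has $x(e)=u(e)$ or $\partial_e(x(e))>0$. In both cases $y(e)\le x(e)$; in the second, $y-\chi_e$ would otherwise be a better feasible vector. Moreover $y(C')\le x(C')$. Since $x(e)-v(e)\le h-1$ for all $e$, we get
$$y(E)\le x(E)\le v(E)+n(h-1).$$

All increases of $x(e)$ except possibly the last have size $h$. So $j\ge1$ increases raise $v(e)$ by more than $(j-1)h$, and the phase has at most $3n$ increases and $n$ deactivations. Each costs $O(\log n)$ operations if we keep the marginals in a heap and the chain slacks in a segment tree. □

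We shall show that the algorithm maintains
$$x^*\in B,\qquad S=\sum_{e\in R}S(e)D_e\quad(S\in\mathcal S).\tag{4.2}$$

**Lemma 4.5.** *If (3.1) and (4.2) hold at the start of Step 3, then the resulting $v$ and $a$ satisfy*
$$\langle a,S\rangle\ge-(\delta_k/k)\|a\|_1\quad(S\in\mathcal S),\tag{4.3}$$
$$\|v-x^*\|_\infty\le3n\|a\|_1,\tag{4.4}$$
$$\langle a,z'\rangle\le-\delta_k\|a\|_1/2.\tag{4.5}$$

*Proof.* The relaxation is feasible because $x^*$ satisfies its constraints. Let $y$ solve it. By Lemma 4.4 and (3.2), $\|y-v\|_1\le(\delta_k/k)\|a\|_1$.

Take $g$ from Theorem 2.1 for $\mathcal C$. Then $\sigma_j=\langle g-v,C_j\rangle$, so $a(e)=\langle v-g,D_e\rangle$ for $e\in R$. By (4.2), $\langle a,S\rangle=\langle v-g,S\rangle$ for $S\in\mathcal S$. Since $\langle g,S\rangle\le f(S)=\langle x^*,S\rangle$, Lemma 4.3 gives
$$0\le\langle y-x^*,S\rangle\le\langle y-g,S\rangle=\langle a,S\rangle+\langle y-v,S\rangle.$$
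This proves (4.3). The right-hand side is at most $2\|a\|_1$, so Lemma 4.3 also gives $\|y-x^*\|_\infty\le2n\|a\|_1$. Inequality (4.4) follows.

Put $\zeta_j=|z'(e_j)|$ and $\zeta_{m+1}=0$. By (3.1), $\zeta_j-\zeta_{j+1}\ge\delta_k$. Since $v$ is feasible, $\sigma_j\ge0$. Summation by parts gives
$$\langle a,z'\rangle=-\sum_{j=1}^m\sigma_j(\zeta_j-\zeta_{j+1})\le-\delta_k\sum_j\sigma_j.$$
As $\|a\|_1\le2\sum_j\sigma_j$, we obtain (4.5). □

Let $\beta_i$ be the value of $\|b_i\|_1$ when $b_i$ is created, and let $H$ be the number of halvings so far. Put
$$\bar b=\sum_it_ib_i,\qquad\Pi=\|\bar b\|_2^2+\sum_i(t_i-1)^2.$$

**Lemma 4.6.** *Step 2 can always be carried out, and (4.2) holds throughout. After $k$ executions of Step 4, all $t_i$ are at least $\frac12$, and*
$$\Pi+\frac H4+\sum_{i\le k}\delta_i\beta_i\le\frac k8,\tag{4.6}$$
$$\|S\|_A^2\le4n(k+1)^2\qquad(S\in\mathcal S).\tag{4.7}$$

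*Proof.* The assertions hold for $k=0$. Assume them before iteration $k$, and follow its steps.

*Step 1.* If $d$ is selected, the Cauchy–Schwarz inequality gives $|\langle d,S\rangle|\le\|d\|_{A^{-1}}\|S\|_A<1$ for $S\in\mathcal S$. Hence the integer $\langle d,S\rangle$ is zero, and the change of $R$ preserves (4.2).

*Step 2.* Put $r_0=z$ and $r_e=A^{-1}\chi_e/(8n)$ for $e\in E$. Since $A\succeq I$, we have $\|r_e\|_A\le1/(8n)$. Each remaining $d$ has $d^{\top}A^{-1}d\ge1/(4nk^2)$. So one of the at most two elements $e$ of its support has $|\langle d,r_e\rangle|\ge1/(64n^2k^2)$. Proposition 2.2 now gives (3.1).

*Step 3.* By (4.4), the new box contains $x^*$.

*Step 4.* Put $\xi=A^{-1}b_k$ and $\theta_i=\langle b_i,\xi\rangle$ for $i<k$. Then
$$b_k=\xi+\sum_{i<k}\theta_ib_i,\qquad\|\xi\|_2^2+\sum_{i<k}\theta_i^2=\|b_k\|_{A^{-1}}^2\le\tfrac1{16}.$$
Before the halvings, the update therefore adds $\xi$ to $\bar b$. In terms of the old values, it changes $\Pi$ by
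$$2\langle\bar b,\xi\rangle-2\sum_{i<k}(t_i-1)\theta_i+\|b_k\|_{A^{-1}}^2=2\langle b_k,z\rangle+\|b_k\|_{A^{-1}}^2.$$
Here we used $\langle\bar b,\xi\rangle=\sum t_i\theta_i$ and $\sum\theta_i=\langle b_k,z\rangle$. By (3.1) and (4.5), $\langle b_k,z\rangle\le-\delta_k\beta_k/2+\frac1{32}$. So the change is at most $\frac18-\delta_k\beta_k$.

Since $|\theta_i|\le\frac14$, each $t_i$ is now at least $\frac14$, and one doubling restores $t_i\ge\frac12$. Such a doubling, with the halving of $b_i$, leaves $\bar b$ unchanged. It lowers $\Pi$ by $t_i(2-3t_i)$, which is at least $\frac14$ on $[\frac14,\frac12]$. This proves (4.6).

Finally, fix $S\in\mathcal S$ and put $\mu_i=\langle b_i,S\rangle$. Inequality (4.6) at time $i$ gives $\delta_i\beta_i\le i/8$. Hence (4.3) gives $\mu_i\ge-\frac18$, and halving preserves this. Thus $|\mu_i|\le\mu_i+\frac14$. Also $\sum t_i\le k+\sqrt{k\Pi}\le2k$. Consequently
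$$\sum_{i\le k}|\mu_i|\le2\sum_{i\le k}t_i\left(\mu_i+\tfrac14\right)\le2\langle\bar b,S\rangle+k\le\sqrt{nk/2}+k\le2k\sqrt n.$$
The new matrix satisfies $\|S\|_A^2=\|S\|_2^2+\sum\mu_i^2\le n+4nk^2$, which gives (4.7). □

*Proof of Theorem 4.1.* If the algorithm stops, then $a=0$, and (4.4) gives $v=x^*$.

Suppose that Step 4 has been executed $K\ge1$ times. By (4.6) there have been at most $K/2$ halvings. So the set $J$ of indices of vectors never halved has at least $K/2$ members. Put
$$M_j=I+\sum_{i\in J,\ i<j}b_ib_i^{\top}.$$
For $j\in J$, the matrix $A$ of iteration $j$ satisfies $A\succeq M_j$. Hence $b_j^{\top}M_j^{-1}b_j>1/64$, and the matrix determinant lemma gives
$$\det M_{K+1}\ge(65/64)^{K/2}.$$
On the other hand, (4.6) gives $\sum_i\beta_i\le K/(8\delta_K)$. So every eigenvalue of $M_{K+1}$, and also of the current $A$, is at most
$$1+\Bigl(\sum_i\beta_i\Bigr)^2\le(2n)^{36}K^6.\tag{4.8}$$
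It follows that
$$\tfrac K2\ln\tfrac{65}{64}\le n\,\bigl(36\ln(2n)+6\ln K\bigr),$$
and therefore $K=O(n\log n)$. Step 0 evaluates $f$ on $2n$ one-member chains, and each iteration evaluates it on one further chain. □

## 5. Properties of the Algorithm

Solving every relaxation exactly could take about $\log\Phi$ phases in each iteration. Because of the stopping rule (3.2) and the shrinking box, this cost is paid only once.

**Theorem 5.1.** *The algorithm makes $O(n^2\log^2n+n\log\Phi)$ evaluations of the functions $w_e$ and $O(n^3\log^2n+n\log n\log\Phi)$ other operations.*

*Proof.* Consider iteration $k$ and put $\rho=\delta_k/k$. By Theorem 4.1, $\log(1/\rho)=O(\log n)$. Let $\Delta$ and $\Delta'\le\Delta$ be the values of $\Delta(B)$ before and after the iteration, with $\Delta'=1$ in the last iteration.

Suppose that Scale runs at least two phases, the last with step $h$. Let $v^\circ$ be the vector after phase $2h$. Since (3.2) failed then, $\|a(v^\circ)\|_1<2nh/\rho$. In the reflected coordinates $v^\circ\le v\le y$, so $\|v-v^\circ\|_1\le2nh$ by Lemma 4.4. The $D_e$ have disjoint supports, so $\|a(v)-a(v^\circ)\|_1\le\|v-v^\circ\|_1$. Hence
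$$\|a\|_1\le4nh/\rho,\qquad\Delta'\le24n^2h/\rho.$$
As $h_0<2\Delta$, the number of phases is
$$1+\log_2(h_0/h)\le O(\log n)+\log_2(\Delta/\Delta').$$
This bound also holds when there is only one phase. Summing over the iterations gives $O(n\log^2n+\log\Phi)$ phases, whose cost is given by Lemma 4.4. Maintaining $h_0$ costs $O(n\log n+\log\Phi)$ operations in total.

Each insertion or halving of a vector $b_i$ is a rank-one change of $A$, after which $A^{-1}$ is updated in $O(n^2)$ operations. There are $O(n\log n)$ such changes. Step 1 needs one pass over $\mathcal D(R)$. By (4.8), the exponent of the power of two in Step 4 is $O(\log n)$ in absolute value. The rest of an iteration costs $O(nk+n^2\log n)=O(n^2\log n)$, by Proposition 2.2. Adding these costs gives the stated bounds. □

For quadratic objectives the relaxations can be solved without reference to $\Phi$.

**Theorem 5.2.** *Suppose that the objective is $\sum_e(x(e)-c(e))^2/(2\alpha(e))$, with given $c\in\mathbb R^E$ and $\alpha>0$. Then IP can be solved with $O(n^2\log n)$ evaluations of $f$ and $O(n^3\log^2n)$ arithmetic operations, comparisons and roundings.*

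*Proof.* Keep $B=\mathbb R^E$ throughout, and in Step 3 let $v$ be an exact solution $y$ of $\mathrm{RP}(\mathcal C,\mathbb R^E)$. Such a solution exists because $w$ is coercive. The proofs of Lemmas 4.5 and 4.6 and of Theorem 4.1 apply with $v=y$. It remains to compute $y$.

Reflect the coordinates as in Scale, and form the lower convex hull of the points
$$\bigl(\alpha(C_j),\ f(C_j)-c(C_j)\bigr)\qquad(0\le j\le m).$$
Let $\lambda_j$ be its slope between $\alpha(C_{j-1})$ and $\alpha(C_j)$. Put $q(e)=\max\{0,-\lambda_j\}$ for $e\in C_j\setminus C_{j-1}$, and $q(e)=0$ outside $C_m$. Define $\bar y(e)=c(e)-\alpha(e)q(e)$.

The hull lies on or below the points, so $\bar y$ satisfies the chain constraints. Each nonzero level set of $q$ is a set $C_j$ at a vertex of the hull with $\lambda_1,\dots,\lambda_j<0$. Its constraint is therefore tight at $\bar y$.

Let $q'$ be the vector of Lemma 4.2 for $y$, and put $y'(e)=c(e)-\alpha(e)q'(e)$. The number $-q'(e)$ lies between $\partial_e(y(e)-1)$ and $\partial_e(y(e))$. For small $\varepsilon$ this gives $\|y'-y\|_\infty\le1$. Feasibility and tightness give $\langle q^\theta-q'^\theta,y-\bar y\rangle\le0$ for all $\theta\ge0$. Hence
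$$\sum_e\bigl(q^\theta(e)-q'^\theta(e)\bigr)\bigl(y'(e)-\bar y(e)\bigr)\le2n.$$
Since $y'(e)-\bar y(e)=\alpha(e)(q(e)-q'(e))$, all terms are nonnegative. Thus $|y'(e)-\bar y(e)|$ is at most $2n$ if $q(e)\ne q'(e)$, and is zero otherwise. We conclude that $\|y-\bar y\|_\infty\le2n+1$.

The box of radius $2n+2$ about $\lfloor\bar y\rfloor$ therefore contains $y$. By Lemma 4.4, running Scale on this box down to $h=1$ returns $y$ after $O(\log n)$ phases. An iteration again costs $O(n^2\log n)$ operations, apart from the rank-one updates already counted. □

We close by comparing these bounds with lower bounds. Let $F$ be an integer-valued submodular function with $F(\emptyset)=0$. Its base polyhedron is $P(f)$, where $f$ takes the value $F(X)+F(E\setminus Y)-F(E)$ on the signed set with positive part $X$ and negative part $Y$. After $F$ is multiplied by $n!$, its minimum-norm base is integral, and the negative coordinates of that base form a minimizer of $F$ [10, 12]. So IP contains integer-valued submodular function minimization. Chakrabarty, Lee, Sidford and Wong [4] proved that this problem requires $\Omega(n)$ calls when the function is accessed only through greedy vectors. The $O(n\log n)$ greedy runs of Theorem 4.1 are thus within a factor $O(\log n)$ of optimal in that model.

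Some dependence on $\Phi$ is also necessary for general objectives. On the box $[0,\Phi]^E$, each of the $(\Phi+1)^n$ integer points is the unique optimum of some separable convex function. Any method that learns about $w$ only by comparing marginals therefore needs $\Omega(n\log\Phi)$ comparisons. The last term of Theorem 5.1 is within a factor $O(\log n)$ of this bound. We do not claim that $O(n^2\log n)$ is optimal when $f$ may be evaluated at individual signed sets.

## References

[1] K. Ando, S. Fujishige and T. Naitoh, A greedy algorithm for minimizing a separable convex function over an integral bisubmodular polyhedron, *J. Oper. Res. Soc. Japan* 37 (1994).

[2] K. Ando, S. Fujishige and T. Naitoh, A greedy algorithm for minimizing a separable convex function over a finite jump system, *J. Oper. Res. Soc. Japan* 38 (1995).

[3] N. Cesa-Bianchi, A. Conconi and C. Gentile, A second-order perceptron algorithm, *SIAM J. Comput.* 34 (2005).

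[4] D. Chakrabarty, Y. T. Lee, A. Sidford and S. C.-w. Wong, Subquadratic submodular function minimization, *Proc. STOC* (2017).

[5] R. Chandrasekaran and S. N. Kabadi, Pseudomatroids, *Discrete Math.* 71 (1988).

[6] F. D. J. Dunstan and D. J. A. Welsh, A greedy algorithm for solving a certain class of linear programmes, *Math. Programming* 5 (1973).

[7] J. Edmonds, Submodular functions, matroids, and certain polyhedra, in *Combinatorial Structures and Their Applications*, Gordon and Breach, 1970.

[8] A. Ene and H. L. Nguyen, A faster strongly polynomial time algorithm for submodular function minimization, arXiv:2610.25403 (2026).

[9] A. Federgruen and H. Groenevelt, The greedy procedure for resource allocation problems: necessary and sufficient conditions for optimality, *Oper. Res.* 34 (1986).

[10] S. Fujishige, Lexicographically optimal base of a polymatroid with respect to a weight vector, *Math. Oper. Res.* 5 (1980).

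[11] S. Fujishige, A min-max theorem for bisubmodular polyhedra, *SIAM J. Discrete Math.* 10 (1997).

[12] S. Fujishige, *Submodular Functions and Optimization*, 2nd ed., Elsevier, 2005.

[13] S. Fujishige and S. Iwata, Bisubmodular function minimization, *SIAM J. Discrete Math.* 19 (2006).

[14] H. Groenevelt, Two algorithms for maximizing a separable concave function over a polymatroid feasible region, *European J. Oper. Res.* 54 (1991).

[15] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[16] D. S. Hochbaum, Lower and upper bounds for the allocation problem and other nonlinear optimization problems, *Math. Oper. Res.* 19 (1994).

[17] H. Jiang, Minimizing convex functions with rational minimizers, *J. ACM* 70 (2023).

[18] Y. T. Lee, A. Sidford and S. C.-w. Wong, A faster cutting plane method and its implications for combinatorial and convex optimization, *Proc. FOCS* (2015).

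[19] S. T. McCormick and S. Fujishige, Strongly polynomial and fully combinatorial algorithms for bisubmodular function minimization, *Math. Programming* 122 (2010).

[20] N. Minamikawa, Geodesic property of greedy algorithms for optimization problems on jump systems and delta-matroids, arXiv:2206.10439 (2022).

[21] S. Moriguchi and A. Shioura, On Hochbaum's proximity-scaling algorithm for the general resource allocation problem, *Math. Oper. Res.* 29 (2004).

[22] M. Obozov and A. Gasnikov, Optimal oracle complexity across all dimensions with quadratic work per iteration, arXiv:2612.37288 (2026).

[23] A. Shioura and K. Tanaka, Polynomial-time algorithms for linear and convex optimization on jump systems, *SIAM J. Discrete Math.* 21 (2007).

[24] P. M. Vaidya, A new algorithm for minimizing convex functions over convex sets, *Math. Programming* 73 (1996).
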